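# Beyond Uniform Quadratic Optimization: Three Hessians Need Semidefinite Blocks of Order √n in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** If all functions of a quadratically constrained quadratic program share one positive definite Hessian, its semidefinite relaxation reduces to a second-order cone program. We ask how far this extends when the Hessians lie in a space $L$ containing a positive definite matrix. We consider exact lifted descriptions of the convex set underlying the relaxation, valid for all linear terms and right-hand sides, by any finite number of semidefinite blocks. Second-order cones are known to suffice when $\dim L\le2$. For $\dim L=3$ and $n$ variables, we prove that the required block order is $\Theta(\sqrt n)$ in the worst case. Some $L$ needs order at least $\lfloor\sqrt{n/800}\rfloor+2$, and order $10\lceil\sqrt n\rceil+5$ suffices for every such $L$. A lower bound of order $\sqrt n$ also holds for the value function of a parametric problem whose relaxation is always exact.

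## 1 Introduction

Consider the quadratically constrained quadratic program

$$
{\rm (QCQP)}\qquad \min_{x\in\mathbb R^n}\ g_0(x)\quad{\rm s.t.}\quad l_i\le g_i(x)\le u_i,\quad i=1,\ldots,p,
$$

whose functions are built from $m$ real symmetric matrices:

$$
g_i(x)=\sum_{j=1}^m a_{ij}\,x^TQ_jx+2b_i^Tx+c_i .
$$

We always assume that $L={\rm span}\{Q_1,\ldots,Q_m\}$ contains a positive definite matrix. Shor's semidefinite programming (SDP) relaxation replaces $x^TQ_jx$ by a variable $\zeta_j$. It becomes a linear program with the additional constraint that $(x,\zeta)$ lies in

$$
C(L)=\{(x,\ Q_1\bullet Y,\ldots,Q_m\bullet Y):\ Y\succeq xx^T\}.
$$

Up to linear isomorphism this set depends only on $L$. Its definition uses one linear matrix inequality (LMI) of order $n+1$.

Beck's uniform quadratic problem [2] has $m=1$. Wang and Xia [17] showed that its SDP bound is obtained by a second-order cone program (SOCP). They also gave exact cone reformulations for several positive semidefinite $Q_j$ under a dimension condition. SOCP reformulations for simultaneously diagonalizable Hessians appear in [3,12]. More generally, Wang and Kılınç-Karzan [16] showed that the relaxation is second-order cone representable whenever the set of convex Lagrange multipliers is polyhedral. This covers $m\le2$.

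To measure what happens beyond these cases, we use Averkov's *semidefinite extension degree* [1]. The number ${\rm sxdeg}(C)$ is the least $d$ such that $C$ is an affine image of the solution set of finitely many LMIs of order at most $d$. Second-order cone representability means ${\rm sxdeg}(C)\le2$.

Fawzi's theorem [5] gives ${\rm sxdeg}\,C(L)=3$ when $L$ consists of all symmetric $2\times2$ matrices. Averkov's theorem [1] gives $n+1$ for all symmetric $n\times n$ matrices, but this takes $n(n+1)/2$ Hessians. In the other direction, Scheiderer [13] proved that closed convex semialgebraic sets in the plane are second-order cone representable. Consequently, for $m=3$, relaxations *without linear terms* are still SOCPs. For $C(L)$ with $m=3$, we know of no earlier lower bound that grows with $n$, and no general upper bound that is sublinear in $n$.

This paper has three parts.

**(i)** We reduce the computation of ${\rm sxdeg}\,C(L)$ to a question about rank-one decompositions of the positive semidefinite matrices in $L$ (Section 2).

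**(ii)** For $n\ge800d^2$ we construct $L={\rm span}\{I,A,B\}$ with ${\rm sxdeg}\,C(L)\ge d+2$ (Section 3). So the reformulation of [17] has no extension to three Hessians by blocks of any fixed order. Hidden convexity does not remove this obstruction.

**(iii)** We prove that ${\rm sxdeg}\,C(L)\le10\lceil\sqrt n\rceil+5$ whenever $\dim L\le3$ (Section 4). The construction in (ii) is therefore optimal up to a constant factor.

We write $A\bullet B={\rm Tr}(AB^T)$ and $L_+=\{Q\in L:Q\succeq0\}$. On an algebraic curve, $H^i(D)$ denotes the cohomology of the line bundle of a divisor $D$, and $h^i$ its dimension. Thus $H^0(D)$ consists of the rational functions with poles bounded by $D$. The degree of a rational function is its number of poles, counted with multiplicity. We use the theorems of Bézout, Riemann–Roch and Riemann–Hurwitz, and Serre duality, as in [8].

## 2 Block Order and the Width of $L_+$

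In this section we eliminate the lifting variables from the problem.

A family of positive semidefinite matrices has *width at most $d$* if there are finitely many subspaces of $\mathbb R^n$, each of dimension at most $d$, such that every member of the family is a finite sum $\sum ww^T$ with each $w$ in one of these subspaces. Let ${\rm wd}(L)$ be the width of $L_+$. Coordinate subspaces give the factor width of [4], and arbitrary subspaces are used in [14] to approximate the semidefinite cone.

The second half of the next proof starts from the factorization and sum-of-squares descriptions of lifts in [6,13].

**Theorem 1.** *If $L$ contains a positive definite matrix, then ${\rm sxdeg}\,C(L)={\rm wd}(L)+1$.*

*Proof.* Let the columns of $P_1,\ldots,P_s$ be bases of subspaces attaining ${\rm wd}(L)$. Replace $Y\succeq xx^T$ by the weaker conditions

$$
\begin{pmatrix}1&x^TP_\nu\\ P_\nu^Tx&P_\nu^TYP_\nu\end{pmatrix}\succeq0,\qquad \nu=1,\ldots,s.
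$$

They imply $Q\bullet(Y-xx^T)\ge0$ for all $Q\in L_+$. The cone $\mathcal K=\{(Q_j\bullet Y')_j:Y'\succeq0\}$ is closed, because $L$ contains a positive definite matrix. Its dual is $\{\lambda:\sum\lambda_jQ_j\succeq0\}$. Hence some $Y'\succeq0$ satisfies $Q_j\bullet Y=Q_j\bullet(xx^T+Y')$ for all $j$. The weaker conditions therefore still define $C(L)$, which proves "$\le$".

Conversely, let $C(L)=\pi\{\xi:M_\nu(\xi)\succeq0\ \forall\nu\}$, with $\pi$ affine and all blocks of order at most $d+1$. Restrict $\xi$ to the affine hull of the solution set, and remove from each block its kernel at a relative interior point. The system is now strictly feasible. By SDP duality, every affine function $\varphi\ge0$ on $C(L)$ satisfies an identity

$$
\varphi(\pi\xi)=\beta+\sum_\nu S_\nu\bullet M_\nu(\xi),\qquad \beta\ge0,\quad S_\nu\succeq0. \tag{1}
$$

Choose a semialgebraic map $x\mapsto\xi(x)$ into the solution set with $\pi\xi(x)=(x,(x^TQ_jx)_j)$. The columns $\gamma(x)$ of the matrices $M_\nu(\xi(x))^{1/2}$ are finitely many semialgebraic maps. So there is a point $x_0$ near which each $\gamma$ is $C^1$ and is either nowhere zero or identically zero. Discard the latter columns, and for the others put

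$$
W_\gamma=\{D\gamma(x_0)^Tb:\ b^T\gamma(x_0)=0\},\qquad \dim W_\gamma\le d.
$$

For $Q\in L_+$, the expression $Q\bullet Y-2x_0^TQx+x_0^TQx_0$ defines a nonnegative affine function on $C(L)$. Splitting each $S_\nu$ in (1) into terms $bb^T$ gives

$$
(x-x_0)^TQ(x-x_0)=\beta+\sum_{b,\gamma}\big(b^T\gamma(x)\big)^2 .
$$

Every term vanishes at $x_0$. Set $x=x_0+\varepsilon h$, divide by $\varepsilon^2$ and let $\varepsilon\to0$. We obtain $Q=\sum ww^T$ with $w=D\gamma(x_0)^Tb\in W_\gamma$. Thus ${\rm wd}(L)\le d$. ∎

**Remark 1.** Width one means that $L_+$ is the intersection of $L$ with a cone generated by finitely many matrices $ww^T$. Hence $C(L)$ is second-order cone representable exactly when $L_+$ is polyhedral, as is always the case for $\dim L\le2$. The "if" part is essentially in [16].

## 3 A Lower Bound for Three Hessians

In this section we construct a pencil $A+\tau B$ whose two largest distinct eigenvalues differ by a quantity of order $\tau^k$. In a fixed small subspace, any vector orthogonal to the first eigenspace will be so nearly orthogonal to the second that it cannot account for this gap.

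The passage from self-dual bundles to definite pencils in Step 4 is a known method [7,10,15]. The count in Step 3 is modeled on Lange's bound for subbundles of a general bundle [11]. We prove the forms that we need.

**Theorem 2.** *For all integers $d\ge1$ and $n\ge800d^2$ there are real symmetric $n\times n$ matrices $A,B$ such that $L={\rm span}\{I,A,B\}$ satisfies ${\rm sxdeg}\,C(L)\ge d+2$.*

*Proof.* By Theorem 1 it suffices to achieve ${\rm wd}(L)>d$. Put

$$
k=100d,\qquad c=4d,\qquad a=24d,\qquad \delta=2dk .
$$

**Step 1. A curve with two tangent branches.** With $\rho=s^2+t^2$, define the form of degree $k$

$$
F(s,t,y)=(y^2-\rho)^2\,h-\varepsilon(y-s)^k,\qquad h=\prod_{j=2}^{k/2-1}\Big(y^2-\frac{\rho}{j^2}\Big),
$$

where $\varepsilon>0$ is sufficiently small.

For real $(s,t)$ with $\rho=1$, there are $k-4$ simple real roots $y$ near the numbers $\pm1/j$. Near $y=1$ and $y=-1$ the equation splits as

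$$
(y^2-\rho)\sqrt h=\pm\sqrt\varepsilon\,(y-s)^{k/2}. \tag{2}
$$

By the implicit function theorem, uniformly in $s\in[-1,1]$, each sign gives one real root near $1$ and one near $-1$. The roots for the two signs coincide only if $y=s=\pm1$. So all $k$ roots are real, and they are distinct except at the projective point $(s:t:y)=(1:0:1)$.

For $s=1$ and small $t$, equation (2) has two analytic solutions with $y-1\sim t^2/2$. They are the two largest roots, and

$$
y_{1,2}(t)=\sqrt{1+t^2}\pm\kappa t^k+O(t^{k+1}),\qquad\kappa>0. \tag{3}
$$

The complex curve $F=0$ has no other singular point. Indeed, the line $y=0$ meets it in $k$ distinct points. In the chart $y=1$ we have $F=G(\rho)-\varepsilon(1-s)^k$, where $1$ is the only multiple root of $G$. At a singular point, $tG'(\rho)=0$. If $G'(\rho)=0$, then $F_s=0$ gives $s=1$, hence $G(\rho)=0$, $\rho=1$ and $t=0$. If $t=0$ and $s\ne1$, then $\varepsilon$ is one of the finitely many critical values of $G(s^2)/(1-s)^k$, which we exclude.

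The curve is irreducible. Otherwise it would have exactly two components, one for each branch in (3). Their degrees would satisfy $k_1+k_2=k=k_1k_2$ by Bézout's theorem, forcing $k=4$.

Let $X$ be its normalization, $g$ the genus, $K$ the function field, and $\sigma$ complex conjugation on $X$. From now on $s=1$. The function $t$ has degree $k$, and its pole divisor $H$ also bounds the poles of $y$. The fiber of $t$ over each $\tau\in\mathbb R\cup\{\infty\}$ consists of $k$ distinct points $p_1(\tau),\ldots,p_k(\tau)$, all fixed by $\sigma$. For small $\tau$, let $p_1,p_2$ correspond to (3).

It follows that the ramification divisor of $t$ is $R=R^++\sigma R^+$, where $R^+$ lies over the open upper half-plane. By Riemann–Hurwitz, $\deg R^+=g-1+k$.

**Step 2. Functions of low degree nearly agree on the two branches.** We claim that if $\psi\in K$ has degree less than $\delta$ and is regular at $p_1(0)$, then

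$$
\psi(p_2(\tau))-\psi(p_1(\tau))=O(\tau^{k-2a}). \tag{4}
$$

We may assume $\psi\neq0$. Let $\mathcal P\subset K$ be the space of polynomials in $t,y$ of degree at most $a$. Two smooth branches with contact of order $k$ have delta invariant $k$, so $\mathcal P$ has codimension at most $k$ in $H^0(aH)$. If $E$ is the pole divisor of $\psi$, then $\mathcal P$ has codimension less than $k+\delta$ in $H^0(aH+E)$. This space also contains $\psi\mathcal P$, and

$$
\dim\psi\mathcal P=288d^2+36d+1>200d^2+100d=k+\delta .
$$

Hence $\psi=G_1/G_2$ with coprime polynomials of degree at most $a$.

One of $G_1,G_2$ is not divisible by $y^2-1-t^2$. By Bézout's theorem it vanishes to order at most $2a$ along $y=\sqrt{1+t^2}$ at $t=0$. By (3) the same holds along both branches. Since $\psi$ is regular at $p_1(0)$, the denominator $G_2$ has order at most $2a$ on the first branch, and hence on the second. Finally, $G_i(p_2)-G_i(p_1)=O(\tau^k)$ and

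$$
\psi(p_2)-\psi(p_1)=\frac{G_1(p_2)-G_1(p_1)-\psi(p_1)\big(G_2(p_2)-G_2(p_1)\big)}{G_2(p_2)} .
$$

This proves (4).

**Step 3. A space whose short relations have low degree.** Put $\ell=\delta+(4d+1)g$. Choose distinct points $\xi_1,\ldots,\xi_\ell$ over the open upper half-plane and outside $R$, and put $\xi_{\ell+i}=\sigma\xi_i$. Call these $2\ell$ points *marked*. Let $M$ be the line bundle of $R^++\xi_1+\cdots+\xi_\ell$. Its Euler characteristic is $k+\ell$.

Let $\mathcal G$ be the variety of tuples $S=(S_1,\ldots,S_{2\ell})$ of subspaces of $\mathbb C^c$ of dimension $c/2$. Define

$$
Z_S=\{z\in H^0(M)^c:\ z(\xi_i)\in S_i\text{ for all }i\}\subset K^c .
$$

Here values are taken in a local trivialization of $M$. For $i\le\ell$, the condition therefore concerns the residue of the vector function $z$. We have

$$
\dim Z_S\ge c(k+\ell)-2\ell\cdot c/2=ck. \tag{5}
$$

Call $S$ *bad* if, for some $r\le d$, there are $r$ elements of $Z_S$ that are independent over $K$ but have dependent values at $\delta$ distinct unmarked points. We show that the bad tuples lie in a proper subvariety of $\mathcal G$.

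Write the $r$ elements as the columns of a $c\times r$ matrix $T$. Let $N_i=\ker T(\xi_i)$. There are finitely many possibilities for $r$ and the numbers $j_i=\dim N_i$. Fix them and put $j=\sum j_i$. We count parameters in three stages.

First choose the $\delta$ points, a line in $\ker T$ at each of them, and the spaces $N_i$. This takes at most $r(\delta+j)$ parameters.

Next choose $T$. Its rows are sections of the subsheaf $\mathcal V\subset M^{\oplus r}$, of colength $\delta+j$, that annihilates the chosen lines and spaces. If an admissible $T$ exists, then $h^1(\mathcal V)\le j/4$, by the following two cases.

* If $j\le4dg$, then $\mathcal V\supset M(-D)^{\oplus r}$ for an effective $D$ of degree at most $\delta+j$. Since $\deg M(-D)\ge2g-1+k$, we get $h^1(\mathcal V)=0$.
* If $j>4dg$, then $r$ independent rows of $T$ give an injection $\mathcal O_X^{\oplus r}\to\mathcal V$ with cokernel of finite length. So $h^1(\mathcal V)\le rg<j/4$.

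By Riemann–Roch, $T$ takes at most $c\big(r(k+\ell)-\delta-3j/4\big)$ parameters.

Finally choose $S$. Each $S_i$ must contain the image of $T(\xi_i)$, which has dimension $r-j_i$. These conditions have total codimension $(c/2)(2\ell r-j)$ in $\mathcal G$.

The bad tuples therefore form a constructible set of dimension at most

$$
\dim\mathcal G+r(\delta+j)+c\,(rk-\delta-j/4)\ \le\ \dim\mathcal G-d\delta ,
$$

where we used $r\le d$, $c=4d$ and $rk\le\delta/2$.

The tuples with $S_{\ell+i}=S_i^\perp$ (Hermitian complement) are Zariski dense in $\mathcal G$. Indeed, in graph coordinates they are tuples of matrix pairs $(U,-U^*)$, and a polynomial vanishing on all of these is zero. Fix such a tuple that is not bad, and put $Z=Z_S$. It has the following property.

> $(*)$ If $z_1,\ldots,z_r\in Z$ are independent over $K$, $r\le d$, and $z_0=\sum\psi_iz_i\in Z$ with $\psi_i\in K$, then every $\psi_i$ has degree less than $\delta$.

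To see this, suppose that $\deg\psi_1\ge\delta$. For a general $\lambda\in\mathbb C$, the function $\psi_1-\lambda$ has at least $\delta$ distinct unmarked zeros at which all the functions involved are regular. The elements $z_0-\lambda z_1,z_2,\ldots,z_r$ are independent over $K$ and have dependent values at these zeros. Then $S$ would be bad.

**Step 4. The matrices.** For $z\in Z$ define the meromorphic row vector $z^\dagger(p)=z(\sigma p)^*$. For $z,z'\in Z$, the poles of $z^\dagger z'$ at the marked points cancel because $S_{\ell+i}=S_i^\perp$. Its poles are therefore bounded by $R$.

If a function has poles bounded by $R$ over $\mathbb C$, then its sum over the fiber $t=\tau$ is regular for all $\tau\in\mathbb C$. Indeed, in a local coordinate with $t-\tau_0=\eta^e$, the powers $\eta^{-1},\ldots,\eta^{-(e-1)}$ have fiber sum zero.

The fiber sum of $z^\dagger z'$ is also bounded at infinity, so it is constant. The fiber sum of $y\,z^\dagger z'$ is $O(\tau)$ at infinity, so it is affine in $\tau$. Consequently, for real $\tau$,

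$$
\langle z,z'\rangle:=\sum_{i=1}^kz(p_i(\tau))^*z'(p_i(\tau))
$$

does not depend on $\tau$. It is an inner product, since a nonzero $z$ cannot vanish on all real fibers. Moreover, there are self-adjoint operators $A,B$ on $Z$ with

$$
\langle z,(A+\tau B)z'\rangle=\sum_{i=1}^ky_i(\tau)\,z(p_i(\tau))^*z'(p_i(\tau)),\qquad y_i(\tau)=y(p_i(\tau)).
$$

Evaluation on a real fiber is an isometry $Z\to(\mathbb C^c)^k$. By (5) it is unitary, and $\dim Z=ck$. In these coordinates, for small $\tau>0$,

$$
Q(\tau):=y_1(\tau)I-A-\tau B={\rm diag}\big((y_1(\tau)-y_i(\tau))I_c\big)_{i=1}^k\succeq0. \tag{6}
$$

Regard $Z$ as a real Euclidean space of dimension $2ck=800d^2$. Then $A$ and $B$ are real symmetric matrices.

**Step 5. The family $Q(\tau)$ has width greater than $d$.** Let $W\subset Z$ be a complex subspace of dimension at most $d$. We claim that there is a constant $C_W$ such that, for all small $\tau>0$,

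$$
w\in W,\quad w(p_1(\tau))=0\quad\Longrightarrow\quad\|w(p_2(\tau))\|\le C_W\,\tau^{k-2a}\|w\|. \tag{7}
$$

A basis $(z_j)$ of $W$ generates a free module over the local ring at $p_1(0)$. By Nakayama's lemma, a subset $z_1,\ldots,z_r$ is a basis of that module. Thus $z_j=\sum_{i\le r}\psi_{ij}z_i$ with all $\psi_{ij}$ regular at $p_1(0)$. By $(*)$, these functions satisfy (4).

Write $w=\sum\omega_jz_j=\sum_{i\le r}\varphi_iz_i$, where $\omega_j\in\mathbb C$ and $\varphi_i=\sum_j\omega_j\psi_{ij}$. For small $\tau>0$, the vectors $z_i(p_1(\tau))$, $i\le r$, are independent. So $w(p_1(\tau))=0$ forces $\varphi_i(p_1(\tau))=0$ for all $i$. Then (4) gives $\varphi_i(p_2(\tau))=O(\tau^{k-2a}\|w\|)$. The $z_i$ are bounded near $p_2(0)$, and (7) follows.

Now suppose that the real family $Q(\tau)$ has width at most $d$. Then $\langle z,Q(\tau)z\rangle=\sum_w({\rm Re}\langle w,z\rangle)^2$, with each $w$ in one of finitely many fixed real subspaces. Adding the same identity for $iz$ gives $2Q(\tau)=\sum_www^*$. The complex spans of the subspaces have dimension at most $d$.

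By (6), every $w$ in this sum vanishes at $p_1(\tau)$, and $\sum_w\|w\|^2=2\,{\rm Tr}\,Q(\tau)=O(1)$. Taking the trace of the second diagonal block and using (7),

$$
2c\,(y_1(\tau)-y_2(\tau))=\sum_w\|w(p_2(\tau))\|^2=O(\tau^{2k-4a})=O(\tau^{104d}).
$$

By (3), the left side is asymptotic to $4c\kappa\tau^{100d}$. This is a contradiction.

For $n>800d^2$, pad $A$ and $B$ with zeros. The matrices $Q(\tau)\oplus y_1(\tau)I$ lie in $L_+$, and any decomposition of them projects to a decomposition of $Q(\tau)$. ∎

In [17], cone reformulations accompany hidden convexity. The next corollary shows that hidden convexity alone does not provide small blocks. Take $n=800d^2$ and the matrices just constructed, and subtract multiples of $I$ so that ${\rm Tr}A={\rm Tr}B=0$. Consider

$$
\begin{aligned}
v(b,\alpha,\beta)=\min_{x,x'\in\mathbb R^n}\ &\|x\|^2+\|x'\|^2\\
{\rm s.t.}\ \ &x^TAx+x'^TAx'=\alpha,\quad x^TBx+x'^TBx'=\beta,\quad x=b.
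\end{aligned}
$$

**Corollary 1.** *The SDP relaxation of this problem is exact for all $(b,\alpha,\beta)$, and $v$ is convex. Nevertheless, every lifted LMI description of the epigraph of $v$ has a block of order at least $d+2$.*

*Proof.* The operators $A,B$ are Hermitian on $Z$, so their joint numerical range is convex by the Toeplitz–Hausdorff theorem. Hence the vectors $(\|x'\|^2,x'^TAx',x'^TBx')$ fill the cone $\mathcal K$ from the proof of Theorem 1. The attainable tuples $(b,\text{objective value},\alpha,\beta)$ therefore form exactly $C(L)$.

The relaxation attains the same tuples, as is seen by adding the two diagonal blocks of its matrix variable. Finally, $C(L)$ is closed and $(1,0,0)\in\mathcal K$, so $C(L)$ is the epigraph of $v$. Apply Theorem 2. ∎

## 4 A Matching Upper Bound

In this section we show that no three Hessians behave substantially worse. An eigenvalue cluster of size at most $\sqrt n$ can be handled directly. A larger cluster either comes from a curve of low degree or has limited order of contact.

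**Theorem 3.** *If $L$ contains a positive definite matrix and $\dim L\le3$, then*

$$
{\rm sxdeg}\,C(L)\le10\lceil\sqrt n\rceil+5 .
$$

*Proof.* Put $q=\lceil\sqrt n\rceil$. By Theorem 1 it suffices to prove ${\rm wd}(L)\le10q+4$.

**Step 1. Reduction to an analytic arc.** After a congruence, $L={\rm span}\{I,A,B\}$. Let $A_\theta=A\cos\theta+B\sin\theta$. Every element of $L_+$ is a nonnegative combination of $I$ and one matrix $\lambda_{\max}(A_\theta)I-A_\theta$.

A single matrix has width at most one, and the circle is compact. So it suffices to treat a one-sided punctured neighborhood of each $\theta$. After renaming $A,B$ and rescaling, this is a family

$$
Q(t)=f(t)I-A-tB,\qquad f(t)=\lambda_{\max}(A+tB),\qquad 0<t<\varepsilon .
$$

By Rellich's theorem [9, Chapter II], near $t=0$ the pencil $A+tB$ has real analytic eigenvalues $f_i(t)$ and real analytic orthonormal eigenvectors $u_i(t)$. Order them so that $f=f_1\ge\cdots\ge f_n$ for small $t>0$. Define

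$$
a_i={\rm ord}_{t=0}(f-f_i),\qquad \alpha_i=\lfloor a_i/2\rfloor,\qquad N=a_q .
$$

Then $\infty=a_1\ge\cdots\ge a_n$. We interpret $O(t^\infty)$ as zero.

The *rank* of an analytic vector $v(t)$ is the dimension of the span of its Taylor coefficients. It equals the dimension of the span of its entries as functions. A vector of rank $r$ stays in a fixed subspace of dimension $r$. For each $j$ with $a_j<\infty$, we shall construct a real analytic $v_j$ of rank at most $5q+2$ such that

$$
u_i^T\big(v_j-t^{\alpha_j}u_j\big)=O(t^{\alpha_i+1})\quad\text{for all }i. \tag{8}
$$

**Step 2. Choice of a component.** Factor $\det(yI-A-tB)=\prod F_\nu^{m_\nu}$ into distinct irreducible complex polynomials, monic in $y$. The degree $k_\nu$ of $F_\nu$ in $y$ is also its total degree. Let $b_\nu$ be the number of its roots of the form $f+O(t^N)$. We have

$$
\sum m_\nu k_\nu=n\le q^2\le q\sum m_\nu b_\nu .
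$$

So some factor $F$ has degree $k$ and $b\ge1$ such roots, with $k\le qb$.

**Step 3. Interpolation when $k>2q$.** We claim that in this case $N$ is finite, and every real power series is congruent modulo $t^N$ to $P(t,f(t))$ for a real polynomial $P$ of degree at most $3q$.

Here $b\ge3$. The discriminant of $F$ is a nonzero polynomial in $t$ of degree at most $k(k-1)$. It vanishes to order at least $Nb(b-1)$. Therefore

$$
N\le\frac{q^2b}{b-1}<(2q+1)(q+1).
$$

The right side is the dimension of the space of polynomials in $t,y$ of degree at most $2q$. So some nonzero $G$ in that space satisfies $G(t,f(t))=O(t^N)$.

Write $G$ as a product of irreducible factors $G_i$ of degrees $s_i$, with repetitions allowed. Put $e_i=\min\{N,{\rm ord}\,G_i(t,f(t))\}$, so that $\sum e_i\ge N$. Since $s_i<k$, the resultant of $F$ and $G_i$ in $y$ is nonzero. It has degree at most $ks_i$ and vanishes to order at least $be_i$. Hence

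$$
e_i\le qs_i. \tag{9}
$$

The map $t\mapsto(t,f(t))$ embeds ${\rm Spec}\,\mathbb C[t]/(t^{e_i})$ in the integral projective curve $G_i=0$. Let $\mathcal I$ be its ideal sheaf on that curve. If $H^1(\mathcal I(q+s_i))\ne0$, Serre duality gives a nonzero map $\mathcal I(q+s_i)\to\mathcal O(s_i-3)$. Such a map is injective with cokernel of finite length. Comparing Euler characteristics gives $(q+s_i)s_i-e_i\le s_i(s_i-3)$, contrary to (9). Thus polynomials of degree at most $q+s_i$ map onto $\mathbb C[t]/(t^{e_i})$.

Any integer $0\le e<N$ can be written as $e_1+\cdots+e_{i-1}+e'$ with $0\le e'<e_i$. Multiply $G_1\cdots G_{i-1}$ by a polynomial of degree at most $q+s_i$ that has order $e'$ along $y=f(t)$. The product has degree at most $3q$ and order exactly $e$. Linear combinations of these products, followed by taking real parts, prove the claim.

**Step 4. Vectors outside the cluster.** Let $a_j<N$. We construct a real analytic $v$ of rank at most $4q+2$ with

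$$
u_i^T\big(v-t^{\alpha_j}u_j\big)=O\big(t^{\min\{a_i,N\}+1}\big)\quad\text{for all }i. \tag{10}
$$

(a) *Suppose $k>2q$.* Write $t^{\alpha_j}u_j=v_0+t\,r(t)$ with $v_0$ constant. By Step 3, each coordinate satisfies $r_l(t)=P_l(t,f(t))+O(t^N)$ with $\deg P_l\le3q$. With $\mathbf e_l$ the coordinate vectors, put

$$
v=v_0+t\sum_lP_l(t,A+tB)\,\mathbf e_l .
$$

This is a polynomial in $t$ of degree at most $3q+1$, so its rank is at most $3q+2$. Since $u_i^TP_l(t,A+tB)=P_l(t,f_i)u_i^T$ and $f_i=f+O(t^{a_i})$, it satisfies (10).

(b) *Suppose $k\le2q$.* Let $\tilde f=f+O(t^N)$ be a root of $F$. It differs from $f_j$ because $a_j<N$. Let $X$ be the normalization of the projective curve $F=0$, let $g$ be its genus, and let $H$ be the divisor of the line at infinity. The root $\tilde f$ determines a point $p\in X$ at which $t$ is a local coordinate.

For a general effective divisor $D$ of degree $g$ we have $H^1(D-p)=0$. So any finite Laurent expansion at $p$, up to and including the constant term, is attained by a rational function whose other poles are bounded by $D$. Choose a vector $u$ of such functions with

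$$
u=\frac{t^{\alpha_j}u_j}{\tilde f-f_j}+O(t)\quad\text{at }p,
$$

and put $\tilde v=(yI-A-tB)u$. Near $p$,

$$
\tilde v=t^{\alpha_j}u_j+(\tilde fI-A-tB)\,O(t).
$$

Thus $\tilde v$ is regular at $p$ and satisfies (10). Its entries lie in $H^0(D+H)$, which has dimension $k+1$ by Riemann–Roch. Its real part $v$ also satisfies (10) and has rank at most $2k+2\le4q+2$.

**Step 5. Correction inside the cluster.** If $a_j<N$, take $v$ from Step 4. If $N\le a_j<\infty$, take $v=t^{\alpha_j}u_j(0)$. Let $\eta=v-t^{\alpha_j}u_j$.

The matrix $(u_i(t)^Tu_l(0))_{i,l\le q}$ equals the identity at $t=0$. So there is a unique analytic $\eta'$ with values in ${\rm span}\{u_1(0),\ldots,u_q(0)\}$ such that $u_i^T\eta'=u_i^T\eta$ for $i\le q$. Put $v_j=v-\eta'$. Its rank is at most $5q+2$, and the left side of (8) is zero for $i\le q$.

Now let $i>q$, so that $a_i\le N$. If $a_j<N$, then (10) gives $\eta'=O(t^{N+1})$ and $u_i^T\eta=O(t^{a_i+1})$. If $a_j\ge N$, then $\eta$ and $\eta'$ are $O(t^{\alpha_j+1})$, and $\alpha_j\ge\alpha_i$. In both cases (8) holds.

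**Step 6. The decomposition.** For $a_j<\infty$ and small $t>0$, put $w_j=t^{-\alpha_j}\sqrt{f-f_j}\;v_j$. The scalar factor is bounded, and $\alpha_i+1>a_i/2$ whenever $a_i$ is finite. By (8),

$$
u_i^Tw_j=\sqrt{f-f_i}\,\big(\delta_{ij}+o(1)\big)\quad\text{for all }i .
$$

Let $W$ and $U$ have the columns $w_j$ and $\sqrt{f-f_j}\,u_j$, respectively, for $a_j<\infty$. Then $W=UE$ with $E\to I$ as $t\to0$, and

$$
Q(t)=UU^T=W(E^TE)^{-1}W^T .
$$

For small $t$, the matrix $(E^TE)^{-1}$ is diagonally dominant with positive diagonal. Hence $Q(t)$ is a nonnegative combination of the matrices $w_iw_i^T$ and $(w_i\pm w_j)(w_i\pm w_j)^T$. Each of these finitely many vectors stays in a fixed subspace of dimension at most $10q+4$. ∎

## 5 Conclusion

For spaces of Hessians containing a positive definite matrix, the second-order cone description behind uniform quadratic optimization always survives one additional Hessian. With three Hessians, the worst-case block order jumps from $2$ to $\Theta(\sqrt n)$. Blocks of this order can be necessary even for the value function of a problem whose SDP relaxation is exact.

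Both bounds concern exact descriptions of $C(L)$. The lower bound does not exclude approximate descriptions, or reformulations tailored to a single instance. The upper bound does not control the number of blocks. Two questions remain open: whether polynomially many blocks of order $O(\sqrt n)$ suffice for three Hessians, and whether order $O(\sqrt n)$ suffices for every fixed number of Hessians.
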